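# Optimal Regret for Contextual Auctions with Heavy-Tailed Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who posts prices to bidders and learns only whether each item was sold. A bidder's value is a linear function of an adversarial $n$-dimensional context plus noise of unknown law. The noise may be unbounded and may have atoms; it needs only a moment of order $1+\epsilon$. We give a polynomial-time algorithm with regret in $\widetilde O(T^{2/3}+T^{\frac1{1+\epsilon}}+n^{5/2}\sqrt T)$, and for $T\ge n^2$ a lower bound in $\Omega(T^{2/3}+T^{\frac1{1+\epsilon}}+\sqrt{nT})$. Once $T$ exceeds a polynomial in $n$, the minimax regret is therefore $\widetilde\Theta(T^{\max\{2/3,\,1/(1+\epsilon)\}})$, with no dependence on the dimension. Heavy tails leave the exponent unchanged as long as the moment of order $3/2$ is bounded, even if the variance is infinite.

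## 1. Introduction

Bandit problems with heavy-tailed noise were first analyzed systematically by Bubeck et al. (2013), and Medina and Yang (2016) extended their study to linear losses. For $\epsilon\le1$, the optimal dependence on the horizon is now known to be $T^{1/(1+\epsilon)}$ (Shao et al., 2018). It must be multiplied by at least $n^{2\epsilon/(1+\epsilon)}$ (Tajdini et al., 2025).

One application that motivated Medina and Yang was the sale of online advertising, where very large bids occasionally appear. Linear bandit theory does not cover the seller's problem. Consider an auction with one bidder, in which the reserve acts as a posted price (Amin et al., 2013). The bidder's value may be linear in the features, but the revenue is not. The seller observes one bit, so there are no values to truncate or average. Moreover, the tail cannot be discarded, because the best price may lie far inside it.

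The pricing problem has mostly been studied under bounded or otherwise regular noise. Without contexts, the minimax rate is $T^{2/3}$ (Kleinberg and Leighton, 2003). For linear values with unknown bounded noise, Xu and Wang (2022) obtained the rate $T^{3/4}$. When the noise also has a Lipschitz distribution function, Tullii et al. (2024) proved a bound in $\widetilde O((nT)^{2/3})$ for adversarial contexts, and Gong et al. (2025) improved the factor in $n$ for stochastic contexts. To our knowledge, the rate $T^{2/3}$ without the Lipschitz condition is known only for bounded noise and well-conditioned stochastic contexts (Xu and Wang, 2026). An additive dependence on $n$ is known under smoothness and unimodality (Fan et al., 2026). Heavy-tailed values have been considered in the related problem of bilateral trade (Zhao, 2026).

We determine the minimax regret, up to logarithmic factors and for $T\ge n^{15}$, with adversarial contexts and no regularity of the noise. The answer differs from that for linear bandits in two ways. The critical moment is $3/2$ instead of $2$, and the leading term contains no factor of $n$. The second fact appears to be new even for bounded noise.

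The main obstacle is the cost of learning the linear part. Estimating it to accuracy $\Delta$ with random prices costs $\mathrm{poly}(n)/\Delta^2$, which puts the dimension in the leading term. We instead perturb a price that is already nearly optimal. Demand must fall just above such a price, since otherwise raising it would pay. These perturbations are thus both cheap and informative. They help only among contexts of similar mean value, so we treat such groups separately. A convexity argument shows that the groups duplicate little work.

We use several known devices: a marked-down grid of residual prices (Xu and Wang, 2022; Tullii et al., 2024), grouping by a pilot estimate (Fan et al., 2026), levels of increasing accuracy (Auer, 2002), predictors that may abstain (Li et al., 2008), and uncertainty-weighted regression (He et al., 2022).

Section 2 gives the setup. Section 3 describes a master algorithm and analyzes it given accurate estimates. Section 4 constructs those estimates, and Section 5 bounds their cost and derives the regret bound. Section 6 proves the lower bounds.

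## 2. Notation and Preliminaries

We write $\|\mathbf x\|_{\mathbf A}=\sqrt{\mathbf x^\top\mathbf A\mathbf x}$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides an absolute power of $\log T$. Neither hides any dependence on $n$ or $\epsilon$.

Fix $\boldsymbol\mu\in\mathbb R^n$ with $\|\boldsymbol\mu\|_2\le1$ and a random variable $\eta$ with
$$\mathbb E[\eta]=0,\qquad \mathbb E[|\eta|^{1+\epsilon}]\le1 .$$
The learner knows $T$ and $\epsilon>0$, but neither $\boldsymbol\mu$ nor the law of $\eta$.

In round $t$, an adversary who sees the past reveals $\mathbf x_t$ with $\|\mathbf x_t\|_2\le1$, and the learner posts a price $p_t\ge0$. The bidder's value is $v_t=u_t+\eta_t$, where $u_t=\boldsymbol\mu^\top\mathbf x_t$ and $\eta_t$ is a fresh independent copy of $\eta$. The learner observes only $y_t=\mathbb 1_{v_t\ge p_t}$. Values are nonnegative: the adversary uses only contexts for which $v_t\ge0$ almost surely. In particular, $u_t\in[0,1]$.

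Define
$$S(z)=\mathbb P(\eta\ge z),\qquad R(u)=\sup_{p\ge0}\,p\,S(p-u),\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(R(u_t)-p_ty_t\big).$$
The *regret of round $t$* is the conditional expectation of the $t$-th summand given the past and $\mathbf x_t$. It lies in $[0,1]$ by Markov's inequality. We let $q_t$ be the conditional probability of a sale. When an algorithm prescribes a negative price, it posts $0$, which gives the same feedback. Markov's inequality also gives
$$S(z)\ge s>0\quad\Longrightarrow\quad z\le s^{-1/(1+\epsilon)}. \tag{1}$$

Since $\mathrm{Reg}_T\le T$, we may assume for the upper bound that $n\le T^{1/5}$ and that $T$ exceeds an absolute constant. Let $L=C_0\log T$ for a large absolute constant $C_0$.

**Lemma 1.** *Consider a predictably chosen subsequence of rounds, numbered $s=1,2,\dots$, and adapted variables with $|Y_s|\le y_s$. Let $B_N=\sum_{s\le N}y_s$ and $Q_N=\sum_{s\le N}q_s$. With probability at least $1-T^{-3}$, for all $N\le T$,*
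$$\Big|\sum_{s\le N}\big(Y_s-\mathbb E[Y_s\mid\text{past}]\big)\Big|\le\frac{\sqrt{LQ_N}+L}{4},\qquad \big|\sqrt{B_N}-\sqrt{Q_N}\big|\le\sqrt L .$$

*Proof.* Call the sum $M_N$. Its increments are bounded by $2$ and have conditional variance at most $q_s$. Hence $\exp(\pm\lambda M_N-\lambda^2Q_N)$ is a supermartingale for $0<\lambda\le1/2$. Apply Ville's inequality to all powers of two $\lambda\in[1/T,1/2]$, take a union bound, and optimize $\lambda$. This gives the first bound. The second follows from the first with $Y_s=y_s$. □

## 3. Optimistic Pricing

Since the law of $\eta$ is unknown, we only need to estimate $u_t$ up to an additive constant. An *index* is a procedure that, when consulted in round $t$, does one of two things. It either *answers* with a number $\tilde u_t$, or it *probes*, meaning that it uses up the round by posting a price of its own. It has *accuracy* $w$ if there is a single *offset* $c$ such that
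$$|\tilde u_t-u_t-c|\le w$$
for all its answers. The trivial index, which always answers $0$, has accuracy $1$.

**Scales and bins.** Let $\Delta$ be the smallest power of $1/4$ that is at least $T^{-\min\{1/3,\,\epsilon/(1+\epsilon)\}}$. A *scale* is a power of two $r\in[\Delta^{(1+\epsilon)/\epsilon},1]$. It handles prices that sell with probability about $r$. Set
$$H=r^{-1/(1+\epsilon)},\qquad b=\sqrt{\Delta/r}.$$
Then $r\ge1/T$ and $\max\{1,b^2\}\le H$.

A *pilot* index of accuracy $\sqrt\Delta$, with answer $\hat u_t$, assigns round $t$ to the *bin* $k=\lfloor\hat u_t/b\rfloor$ of scale $r$. In bin $k$, the value $u_t$ lies in an interval $J_k$ of length $3b$, and $J_{k+1}=J_k+b$. An interval of length $\ell$ meets at most $4+\ell/b$ of the $J_k$.

**Nodes and arms.** A *node* is a triple $(r,k,w)$, where $w$ is a power of two with $b^2\le w\le\max\{1,b^2\}$. It is *final* if $w=b^2$. Thus $w\le H$ and $rw\ge\Delta$, and $rw=\Delta$ at final nodes.

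Each node has an index of accuracy $w$. For the largest $w$, this is the trivial index. The index of $(r,k,w/2)$ is called the *refiner* of $(r,k,w)$.

A node has one *arm* for each $j\in\mathbb Z$. When the node's index answers $\tilde u_t$, arm $j$ has nominal price $\pi=\tilde u_t+jw$, and playing it means posting $\pi-3w$. If the arm has been played $N$ times with $B$ sales, let
$$\hat q=\min\{(\sqrt B+\sqrt L)^2/N,\ r\},$$
with $\hat q=r$ if $N=0$. The arm is *eligible* if $0\le\pi\le6H$ and $\hat q\ge r/2$. It is *saturated* if $N\ge256L(1+\pi/w)^2/r$.

**Algorithm 1** (OptimisticPricing, round $t$)

1. Consult the pilot. If it probes, end the round. Otherwise, for each scale $r$, make $(r,\lfloor\hat u_t/b\rfloor,\max\{1,b^2\})$ its current node.
2. Among all current nodes, select an eligible arm maximizing $\pi\hat q$.
3. If the arm is not saturated, or its node is final, play it, update its counts, and end the round.
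4. Otherwise consult the refiner of its node $(r,k,w)$. If the refiner probes, end the round. If it answers, replace this node by $(r,k,w/2)$ and return to step 2.

In this section we assume that all indices have their stated accuracy and that the event of Lemma 1 holds for every arm.

For a node with offset $c$, put $z_j=c+(j-4)w$ and $s_j=S(z_j)$. Then
$$z_j+3w\le\pi-u_t\le z_j+5w, \tag{2}$$
so every play of arm $j$ has $S(z_j+2w)\le q_t\le s_j$. If $Q$ is the sum of these probabilities over $N\ge1$ previous plays, Lemma 1 gives
$$\min\{Q/N,r\}\le\hat q\le Q/N+4\sqrt{rL/N}. \tag{3}$$
The upper bound follows from $\sqrt{\hat q}\le\sqrt{Q/N}+2\sqrt{L/N}$ and $\hat q\le r$.

**Proposition 1.** *An eligible arm always exists, and every arm selected in step 2 satisfies*
$$R(u_t)\le\pi\hat q+2rw. \tag{4}$$
*If it is saturated, then also*
$$s_j\ge r/4,\qquad R(u_t)\le(u_t+z_j)\min\{s_j,r\}+8rw. \tag{5}$$

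*Proof.* Take a price $p\ge0$ with $s=S(p-u_t)>0$, and let $r'$ be the power of two with $r'/2<s\le r'$. If $r'$ is not a scale, then (1) gives $ps\le2s^{\epsilon/(1+\epsilon)}\le2\Delta$.

Otherwise, work in the current node of scale $r'$ and choose $j$ with $z_j+2w\le p-u_t<z_j+3w$. By (1) and (2), $p\le\pi\le p+3w\le6H$. By (3), $\hat q\ge s$. This arm is therefore eligible and has $\pi\hat q\ge ps$. Taking $p=0$ proves existence, and taking the supremum over $p$ proves (4).

For a saturated arm, (3) gives $\hat q\le\min\{s_j,r\}+\frac{r}{4(1+\pi/w)}$. Eligibility then gives $s_j\ge r/4$. Substituting in (4) and using (2) gives the rest of (5). □

Bins do not share their counts, so the number of bins might appear to multiply the regret. The next lemma prevents this. Two well-separated thresholds can both be nearly optimal only on a short interval of mean values.

**Lemma 2.** *Fix a scale $r$ and $\Delta/7\le h\le2H$. For $z\in h\mathbb Z$ with $S(z)\ge r/4$, let*
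$$I_z=\{u\in[0,1]:\ u+z\ge0,\ \ R(u)-(u+z)S(z)\le124rh\}.$$
*Each $I_z$ is an interval, $O(H/h)$ of them are nonempty, and $\sum_z|I_z|\lesssim H\sqrt{L/h}$.*

*Proof.* The function $R(u)=\sup_{z}(u+z)S(z)$ is convex, so $I_z$ is an interval. If it is nonempty, then $-1\le z\le4H$ by (1).

Suppose $u\in I_z\cap I_{z'}$, where $z'=z+ih$ and $i\ge992$. Since $(u+z')S(z')\le R(u)$,
$$(u+z)\big(S(z)-S(z')\big)\ge ihS(z')-124rh\ge irh/8 .$$
The lines $u\mapsto(u+z)S(z)$ and $u\mapsto(u+z')S(z')$ therefore have slopes differing by at least $irh/(40H)$. Their values differ by at most $124rh$ on $I_z\cap I_{z'}$. Hence $|I_z\cap I_{z'}|\lesssim H/i$.

Let $X=\sum_z|I_z|$. By the Cauchy–Schwarz inequality on $[0,1]$,
$$X^2\le\sum_{z,z'}|I_z\cap I_{z'}|\lesssim X+\frac Hh\,HL .$$
Solving for $X$ gives the result. □

**Proposition 2.** *The rounds ending in step 3 have total regret in $\widetilde O(T\Delta+\Delta^{-2}+\Delta^{-1/\epsilon})$.*

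*Proof.* There are $O(L^2)$ pairs $(r,w)$, so we fix one and sum over bins.

*Small prices.* A play with $\pi<10w$ has regret at most $12rw$ by (4). At final nodes, these plays cost at most $12T\Delta$ in total.

At other nodes, $b<1$, $w\le1$, and the arm played is unsaturated. Each arm then has $O(L/r)$ such plays. By (2), only $O(1+b/w)$ arms are concerned in each of the $O(1/b)$ bins. The total is $O(L/b)=O(L\Delta^{-1/2})$.

*One play.* Now let $\pi\ge10w$. By (2) and (4), $(\pi-5w)s_j\le R(u_t)\le\pi r+2rw$, so $s_j\le3r$.

Suppose this is the $N$-th play of the arm. Let $\beta_N=6\sqrt{rL/N}$, and let $D\ge0$ be the sum of $s_j-q_s$ over all its earlier plays. Then $\hat q\le s_j-D/N+\beta_N$, by (3) if $N>1$ and trivially if $N=1$. Therefore
$$\pi s_j-15rw\le(u_t+z_j)s_j\le R(u_t)\le\pi(s_j-D/N+\beta_N)+2rw .$$
This chain yields
$$R(u_t)-(u_t+z_j)s_j\le\pi\beta_N+17rw, \tag{6}$$
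$$\pi D\le N(\pi\beta_N+17rw). \tag{7}$$
It also bounds the regret of the round:
$$R(u_t)-(\pi-3w)q_t\le\pi(s_j-q_t)+\pi\beta_N+11rw. \tag{8}$$
An atom of $\eta$ can make $s_j-q_t$ large. Inequality (7) controls the sum of these differences.

*One group.* Group these plays by arm and by the power of two $P$ with $P\le\pi<2P$. Then $5w<P\le6H$, and each arm has $O(L)$ groups. Suppose the last play in a group is the $N$-th play of its arm, and put $h_0=P\beta_N/r$, so that
$$N=\frac{36LP^2}{rh_0^2}.$$
Sum (8) over the group and apply (7) at its last play. The regret of the group is at most a constant times
$$P\sqrt{rLN}+Nrw\lesssim Nr(h_0+w).$$

If $h_0<w/7$, then $N>1764LP^2/(rw^2)$. Since $1+\pi/w<2.2P/w$, the arm was saturated at that last play. The node is thus final, and the group costs $O(N\Delta)$. All such groups together cost $O(LT\Delta)$.

If $h_0\ge w/7$, the group costs $O(LP^2/h_0)$. Round $h_0$ up to a power of two $h$. There are $O(L^2)$ pairs $(P,h)$, so we fix one and count its groups.

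*Counting groups.* First suppose $h>P/4$. Each group costs $O(LH)$. By (2), each of the $O(1+1/b)$ bins contains $O(H/w)$ relevant arms. Since $w\ge b^2$ and $\max\{b,b^2\}\le H$, the total is $O(LH^3/b^4)$.

Now suppose $h\le P/4$. Eligibility at the last play gives $s_j\ge r/2-\beta_N\ge r/4$. Round $z_j$ down to $z\in h\mathbb Z$. At that play, $u_t+z\ge P/4$ and
$$(u_t+z)S(z)\ge(u_t+z_j)s_j-3rh .$$
The right side of (6) is at most $121rh$. Hence $u_t\in I_z\cap J_k$.

Each pair $(k,z)$ arises from $O(h/w)$ arms, and $I_z$ meets at most $4+|I_z|/b$ of the $J_k$. By Lemma 2 and $7h\ge w\ge b^2$, the total cost is at most a constant times
$$\frac{LH^2}{h}\cdot\frac hw\cdot\Big(\frac Hh+\frac{H\sqrt L}{b\sqrt h}\Big)\lesssim\frac{L^{3/2}H^3}{b^4}.$$

Finally, $H^3/b^4=r^{\frac{2\epsilon-1}{1+\epsilon}}\Delta^{-2}$ is monotone in $r$. It equals $\Delta^{-2}$ at $r=1$ and $\Delta^{-1/\epsilon}$ at $r=\Delta^{(1+\epsilon)/\epsilon}$. □

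The exponent $2\epsilon-1$ is the source of the critical moment $3/2$. The dimension has not yet appeared. It remains to construct the indices and to pay for their probes.

## 4. Logistic Perturbations

We now turn a *parent* index of accuracy $w\le1$ into an index of accuracy $w/2$. The new index is consulted only in rounds where the parent has answered.

Let $F(x)=1/(1+e^{-x})$ and $f=F'=F(1-F)$. The logarithms of $F$, $1-F$ and $f$ are all $1$-Lipschitz. As a result, adding logistic noise to the price makes any demand curve locally linear up to a small relative error.

Set $\Lambda=64\sqrt{nL}$ and $\boldsymbol\phi_t=(\mathbf x_t,1)$.

**Algorithm 2** (Refine)

*Input:* a shift $a\in\mathbb R$ and a width $W\in[\Lambda w,\Lambda]$. Each probe posts $\tilde u_t+a+WZ_t$, where $\tilde u_t$ is the parent's answer and $Z_t$ is drawn independently from $F$.

1. *Calibration.* Probe whenever consulted. After $N$ probes, let $B=\sum_sy_s$ and $A=\sum_sy_s(1-2F(Z_s))$. Stop as soon as $A>\Lambda\sqrt{LB}$, and set
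$$\hat m=\frac AN,\quad \hat g=\frac BN,\quad \alpha=\frac{w\,\hat m}{44W\sqrt{\hat g\,nL}},\quad \mathbf V=T^{-12}\mathbf I,\quad \mathbf d=\mathbf 0 .$$
2. *Regression.* If $\|\boldsymbol\phi_t\|_{\mathbf V^{-1}}\le\alpha$, answer $\boldsymbol\phi_t^\top\mathbf V^{-1}\mathbf d$. Otherwise probe, set $\omega_t=\alpha/\|\boldsymbol\phi_t\|_{\mathbf V^{-1}}$, and update
$$\mathbf V\leftarrow\mathbf V+\omega_t^2\boldsymbol\phi_t\boldsymbol\phi_t^\top,\qquad \mathbf d\leftarrow\mathbf d+\omega_t^2\boldsymbol\phi_t\big(\tilde u_t+Wy_t/\hat m\big).$$

Sales in the tail are rare, so we need a self-normalized bound that depends on the variance. Medina and Yang (2016) asked for an inequality of this kind, and Zhou et al. (2021) proved one. The following version has a short proof.

**Lemma 3.** *Let $\boldsymbol\xi=\sum_s\omega_s^2\boldsymbol\phi_s(y_s-q_s)$, summed over the regression probes made so far. With probability at least $1-T^{-3}$, as long as all these probes have $q_s\le2\hat g$,*
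$$\|\boldsymbol\xi\|_{\mathbf V^{-1}}\le11\sqrt{\hat g\,nL}.$$

*Proof.* Condition on the history up to the end of calibration. Let $\tau=\sqrt{nL/\hat g}$ and $\boldsymbol\psi_s=\omega_s\boldsymbol\phi_s$. Since $\hat m\le\hat g$, we have $\tau\alpha\le1/44$. For a fixed $\boldsymbol\lambda$, consider
$$\exp\sum_s\Big(\omega_s(\boldsymbol\lambda^\top\boldsymbol\psi_s)(y_s-q_s)-2\hat g(\boldsymbol\lambda^\top\boldsymbol\psi_s)^2\Big),$$
with the sum restricted to probes satisfying $|\boldsymbol\lambda^\top\boldsymbol\psi_s|\le1$ and $q_s\le2\hat g$. This is a supermartingale, because $\omega_s\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$.

The Euclidean ball of radius $\tau T^6$ has a net of mesh $\tau/(4\sqrt T)$ with at most $e^{nL/2}$ points. Except with probability $e^{-nL/2}\le T^{-3}$, all the corresponding supermartingales stay below $e^{nL}$.

If $\boldsymbol\xi\ne\mathbf 0$, let $\boldsymbol\lambda^*=\tau\mathbf V^{-1}\boldsymbol\xi/\|\boldsymbol\xi\|_{\mathbf V^{-1}}$. Since $T^{-12}\mathbf I\preceq\mathbf V\preceq4T\mathbf I$, some net point satisfies $\|\boldsymbol\lambda-\boldsymbol\lambda^*\|_{\mathbf V}\le\tau/2$. Then $\|\boldsymbol\lambda\|_{\mathbf V}\le3\tau/2$. Also $\|\boldsymbol\psi_s\|_{\mathbf V^{-1}}\le\alpha$, so no probe is omitted from the sum. Hence
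$$\tfrac\tau2\|\boldsymbol\xi\|_{\mathbf V^{-1}}\le\boldsymbol\lambda^\top\boldsymbol\xi\le2\hat g\|\boldsymbol\lambda\|_{\mathbf V}^2+nL\le\tfrac{11}2nL. \qquad\square$$

Let $c$ be the parent's offset, and put $z=a+c-w$. A probe then posts
$$u_t+z+e_t+WZ_t,\qquad e_t=\tilde u_t-u_t-c+w\in[0,2w]. \tag{9}$$
Define
$$g(e)=\mathbb E\,F\Big(\frac{\eta-z-e}{W}\Big),\qquad m(e)=\mathbb E\,f\Big(\frac{\eta-z-e}{W}\Big)=-Wg'(e),$$
and write $g=g(0)$ and $m=m(0)$. Note that $m\le g$.

**Proposition 3.** *Outside an event of probability $2T^{-3}$, the following holds. If the parent has accuracy $w$ and $|c|\le T^3$, then Algorithm 2 has accuracy $w/2$, with an offset $c'$ satisfying $|c'|\le|c|+2\Lambda T$. Its number of probes is at most a constant times*
$$n^2L^2\Big(\frac Ww\Big)^2\frac g{m^2}.$$

*Proof.* We work on the events of Lemma 1, applied to the calibration probes, and of Lemma 3.

A probe has $q_t=g(e_t)$. Since $f'=(1-2F)f$, the variable $y_t(1-2F(Z_t))$ has conditional mean $m(e_t)$. Each of $g(\cdot)$ and $m(\cdot)$ varies by a factor of at most $\exp(2/\Lambda)$ on $[0,2w]$.

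If calibration has not stopped after $N$ probes, Lemma 1 gives $Nm\lesssim\Lambda(\sqrt{LNg}+L)$. So calibration takes $O(\Lambda^2Lg/m^2)$ probes, which is within the claimed bound.

When it stops, $B\ge A>\Lambda\sqrt{LB}$, so $B>\Lambda^2L$. Lemma 1 then gives $|A-\sum_sm(e_s)|\le\sqrt{LB}<A/\Lambda$ and $|\sqrt{Q_N}-\sqrt B|\le\sqrt B/\Lambda$. Hence, for all $e\in[0,2w]$,
$$|m(e)/\hat m-1|\le4/\Lambda,\qquad \hat g/2\le g(e)\le2\hat g. \tag{10}$$

Each regression probe multiplies $\det\mathbf V$ by $1+\alpha^2$, where $\alpha\le1$. The total increase of $\log\det\mathbf V$ is at most $(n+1)\log(1+2T^{13})\le nL/2$. There are thus at most $nL/\alpha^2$ regression probes. By (10), this gives the claimed count.

It remains to prove accuracy. Set $c'=c-w+Wg/\hat m$. Since $\hat m\ge1/T$, it obeys the stated bound. By the mean value theorem and (10),
$$\tilde u_s+Wq_s/\hat m=u_s+c'+\delta_s,\qquad|\delta_s|\le8w/\Lambda .$$
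Let $\boldsymbol\theta=(\boldsymbol\mu,c')$, so that $\|\boldsymbol\theta\|_2\le2T^3$. Whenever the index answers, its error is at most
$$\alpha\|\mathbf V^{-1}\mathbf d-\boldsymbol\theta\|_{\mathbf V}\le\alpha T^{-6}\|\boldsymbol\theta\|_2+\alpha\Big\|\sum_s\omega_s^2\boldsymbol\phi_s\delta_s\Big\|_{\mathbf V^{-1}}+\frac{\alpha W}{\hat m}\|\boldsymbol\xi\|_{\mathbf V^{-1}}.$$

The first term is at most $w/8$, since all the accuracies we use are at least $\Delta$. For the second, we use the projection argument in Proposition 3 of Medina and Yang (2016). The matrix $\boldsymbol\Psi$ with columns $\omega_s\boldsymbol\phi_s$ satisfies $\boldsymbol\Psi^\top\mathbf V^{-1}\boldsymbol\Psi\preceq\mathbf I$, so this term is at most
$$\alpha\Big(\sum_s\delta_s^2\Big)^{1/2}\le\frac{8w\sqrt{nL}}\Lambda=\frac w8 .$$
The third term is at most $w/4$ by Lemma 3. □

## 5. Local Probes

We now specify the inputs of Algorithm 2. Each copy receives them in the round $t_0$ in which it is first consulted.

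- The pilot is a chain of copies. It starts from the trivial index and halves the accuracy until it reaches $\sqrt\Delta$. Each copy uses $W=\Lambda$ and $a=-\tilde u_{t_0}$.
- The refiner of a node $(r,k,w)$ has that node's index as its parent. It uses $W=\Lambda w$ and $a=(j-3)w$, where $j$ is the saturated arm that led to its first consultation. Thus $z=z_j$ in (9).

At most $T$ arms are ever played and at most $T$ copies are started. With probability at least $1-1/T$, the events of Lemma 1 and Proposition 3 therefore hold for all of them, and we assume this below. Every chain has length at most $\log_2T$. By induction along the chains, all offsets are at most $T^3$ in absolute value and all indices have their stated accuracy.

**Proposition 4.** *The pilot makes $O(n^3L^3/\Delta)$ probes.*

*Proof.* Each copy has $z=-u_{t_0}-e_{t_0}\in[-3,0]$. We have $\mathbb P(|\eta|\le2)\ge1/2$, and $f\ge1/6$ on $[-1,1]$. Hence $m\ge1/12$, and Proposition 3 gives $O(n^3L^3/w^2)$ probes. Sum over the powers of two $w\ge\sqrt\Delta$. □

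The refiners probe much more often, but their prices are close to optimal.

**Proposition 5.** *The probes of all refiners have total regret in*
$$\widetilde O\Big(n^{7/2}\Delta^{-1/2}+n^{5/2}\max\big\{\Delta^{-3/2},\Delta^{-2/(1+\epsilon)}\big\}\Big).$$

*Proof.* Fix a non-final node $(r,k,w)$ whose refiner has been started. Then $r>\Delta$ and $b^2\le w\le1$. Let
$$s=S(z),\qquad\bar s=\min\{s,r\},\qquad\ell(u)=(u+z)\bar s,\qquad u^\circ=u_{t_0}.$$
By (5), $\bar s\ge r/4$ and $R(u^\circ)\le\ell(u^\circ)+8rw$. By (1), $z\le4H$.

*Number of probes.* Let $p=u^\circ+z$. Eligibility and (2) give $p\ge-5w$, and $p\le5H$. Since $W\ge64w$, the price $p+W$ is positive and
$$(p+W)S(z+W)\le R(u^\circ)\le p\bar s+8rw\le(p+W/2)\bar s\le(p+W/2)s.$$
With $\kappa=1+H/W$, it follows that
$$m\ge\frac{s-S(z+W)}6\ge\frac{sW}{12(p+W)}\gtrsim\frac s\kappa .$$
Also $g\le s+2m$, because $F\le2f$ on $(-\infty,0]$. Thus
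$$g/m\lesssim\kappa,\qquad g/m^2\lesssim\kappa^2/r. \tag{11}$$
By Proposition 3, the refiner makes $O(n^3L^3g/m^2)$ probes.

*Cost of reusing $z$ throughout the bin.* Define
$$R_r(u)=\sup_{z'\in\mathbb R}(u+z')\min\{S(z'),r\}.$$
This function is convex on $\mathbb R$, has slopes in $[0,r]$, and satisfies $\ell\le R_r\le R$. Let $\gamma_k$ be the increase of its right derivative across $J_k$ widened by $3b$ on each side. The widened intervals have length $9b$ and spacing $b$, so $\sum_k\gamma_k\le9r$.

Whenever the refiner probes, a saturated arm of this node has just been selected. So (5) gives $R(u_t)\le R_r(u_t)+8rw$. Let $u'=2u^\circ-u_t$. Since $R_r(u')\ge\ell(u')$, $\ell$ is affine, and $u_t,u^\circ\in J_k$,
$$R_r(u_t)-\ell(u_t)\le2\big(R_r(u^\circ)-\ell(u^\circ)\big)+R_r(u_t)+R_r(u')-2R_r(u^\circ)\le16rw+3b\gamma_k .$$
Hence
$$R(u_t)-\ell(u_t)\le24rw+3b\gamma_k. \tag{12}$$

*Cost of the perturbation.* Let $\zeta=z+e_t+WZ_t$. If $u_t+z\le0$, the revenue is trivially at least $\ell(u_t)$. Otherwise,
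$$(u_t+\zeta)_+S(\zeta)\ge(u_t+z-W|Z_t|)\min\{S(\zeta),\bar s\}\ge\ell(u_t)-5H\big(s-S(\zeta)\big)_+-Wr|Z_t| .$$
We have $\mathbb E|Z_t|<2$. Since $1-F\le2f$ on $[0,\infty)$ and $\log(1-F)$ is $1$-Lipschitz,
$$\mathbb E\big(s-S(\zeta)\big)_+=\mathbb P(z\le\eta<\zeta)\le2e^{2/\Lambda}m\le3m .$$
Together with (12), this shows that each probe has regret $O(Wr+b\gamma_k+Hm)$.

*Summation.* By (11) and $H\le\kappa W$, the refiner costs at most a constant times $n^3L^3\kappa^2(W+b\gamma_k/r)$. Sum over the $O(1/b)$ bins and use $\Lambda b^2\le W\le\Lambda$. The total is at most a constant times
$$n^3L^3\kappa^2\,\frac Wb\lesssim n^3L^3\Big(\frac\Lambda b+\frac{H^2}{\Lambda b^3}\Big).$$
Here $1/b\le\Delta^{-1/2}$. The quantity $H^2/b^3$ is monotone in $r\in[\Delta,1]$, with endpoint values $\Delta^{-2/(1+\epsilon)}$ and $\Delta^{-3/2}$. Summing over the $O(L^2)$ pairs $(r,w)$ completes the proof. □

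**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$, $T\ge3$ and $\epsilon>0$, Algorithms 1 and 2 together satisfy*
$$\mathrm{Reg}_T\le C(\log T)^C\Big(T^{2/3}+T^{\frac1{1+\epsilon}}+n^{5/2}\sqrt T\Big)$$
*on every instance of Section 2. They use a number of operations polynomial in $n$ and $T$.*

*Proof.* The exceptional event contributes at most $1$. On that event, the algorithm posts $0$ if no arm is eligible. By the choice of $\Delta$,
$$T\Delta\le4T^{\max\{2/3,\,1/(1+\epsilon)\}},\qquad\Delta^{-2}\le T^{2/3},\qquad\Delta^{-1/\epsilon}\le T^{1/(1+\epsilon)} .$$
This bounds the terms of Proposition 2.

We also have $\Delta^{-3/2}\le\sqrt T$ and $\Delta^{-2/(1+\epsilon)}\le T^{2\epsilon/(1+\epsilon)^2}\le\sqrt T$. Propositions 4 and 5 therefore contribute
$$\widetilde O\big(n^3T^{1/3}+n^{7/2}T^{1/6}+n^{5/2}\sqrt T\big),$$
and the last term dominates because $n\le T^{1/5}$.

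Each round visits $O(L^2)$ nodes. Each node has $O(H/w)$ candidate arms and requires only matrix operations in dimension $n+1$. □

By Jensen's inequality, the algorithm tuned for $\epsilon=1/2$ is valid for every $\epsilon\ge1/2$. In that range, the value of $\epsilon$ need not be known.

## 6. Lower Bounds

The first construction below rescales that of Kleinberg and Leighton (2003). The second is an application of Assouad's method.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $\epsilon>0$ and $T\ge\max\{2,n^2\}$, every algorithm has*
$$\mathrm{Reg}_T\ge c\Big(T^{2/3}+T^{\frac1{1+\epsilon}}+\sqrt{nT}\Big)$$
*on some instance of Section 2.*

*Proof.* It suffices to obtain each term separately.

*The first two terms.* Let $0<\rho\le1/2$, and let $K\ge4$ be an integer with $K^3\ge32\rho T$. Set $a_0=\rho^{-1/(1+\epsilon)}/4$ and $a_j=a_0(1+j/K)$ for $j\le K$.

Under the base law, $v\ge0$, and $\mathbb P(v\ge p)$ equals $\rho$ on $(0,a_0]$, equals $\rho a_0/a_j$ on $(a_{j-1},a_j]$, and vanishes above $a_K$. Law $j$ differs only on $(a_{j-1},a_j]$, where this probability is raised to $\rho a_0/a_{j-1}$.

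Each of these laws has $\|v\|_{1+\epsilon}\le1/2$. It is therefore an admissible instance with $\mathbf x_t=\mathbf e_1$, $\boldsymbol\mu=\mathbb E[v]\mathbf e_1$ and $\eta=v-\mathbb E[v]$.

Under law $j$, every price outside $(a_{j-1},a_j]$ has regret at least $\rho a_0/(2K)$. Inside this interval, the sale probabilities under the base law and law $j$ lie in $[\rho/2,1/2]$ and differ by at most $\rho/K$. Their Kullback–Leibler divergence is thus at most $4\rho/K^2$.

Let $N_j$ count the prices posted in this interval. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1K\sum_{j=1}^K\frac{\mathbb E_j[N_j]}T\le\frac1K+\sqrt{\frac{2\rho T}{K^3}}\le\frac12 .$$
Some law therefore has regret at least $T\rho^{\epsilon/(1+\epsilon)}/(16K)$. The choice $\rho=1/2$, $K=\lceil(16T)^{1/3}\rceil$ gives the first term. The choice $\rho=1/T$, $K=4$ gives the second.

*The third term.* We may assume $n\ge2$. Mix two smooth densities supported on $[1/8,1/4]$ and $[3/8,1/2]$. By continuity, some mixing weight makes the optimal revenue $R_0$ attained at both a price $p'\le1/4$ and a price $p''\ge3/8$. Their sale probabilities satisfy $s'>s''$.

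Let $v_0$ have this law, with survival function $S_0$ and density $\varphi$. The inequality $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$ shows that its Fisher information is finite. Hence the laws of $v_0+\delta$ and $v_0-\delta$ are at squared Hellinger distance $O(\delta^2)$.

For small $\delta$, the optimal revenues of these two laws are at least $R_0+\delta s'$ and $R_0-\delta s''$. On the other hand, every price satisfies
$$pS_0(p-\delta)+pS_0(p+\delta)\le2R_0+O(\delta^2).$$
So the regrets of any price under the two laws sum to $\Omega(\delta)$.

Present the contexts $(\mathbf e_1+\mathbf e_i)/\sqrt2$, $i=2,\dots,n$, in cyclic order. For signs $\sigma_i$, let
$$\boldsymbol\mu=\sqrt2\,\big(\mathbb E[v_0],\sigma_2\delta,\dots,\sigma_n\delta\big),\qquad\eta=v_0-\mathbb E[v_0],\qquad\delta=c'\sqrt{n/T}.$$
For a small absolute constant $c'$, these instances are admissible because $T\ge n^2$. Flipping $\sigma_i$ affects $O(T/n)$ values, so it changes the law of the whole sequence by at most $1/2$ in total variation. Pairing sign vectors that differ in the current coordinate shows that every round has regret $\Omega(\delta)$ on average over the signs. Some instance thus has regret $\Omega(\delta T)=\Omega(\sqrt{nT})$. □

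**Corollary 1.** *For $T\ge\max\{3,n^{15}\}$, the minimax regret is $\widetilde\Theta\big(T^{\max\{2/3,\,1/(1+\epsilon)\}}\big)$, with constants independent of $n$ and $\epsilon$.*

## 7. Conclusion

We determined the minimax regret of contextual posted-price auctions with heavy-tailed values, up to logarithmic factors, for horizons beyond a polynomial in the dimension. A moment of order $3/2$ suffices for the exponent of bounded, context-free pricing. Below that moment, the exponent is $1/(1+\epsilon)$. In both regimes, the features affect only a lower-order term.

The power of $n$ in that term remains open: our bounds are $\sqrt{nT}$ and $n^{5/2}\sqrt T$. Our analysis also uses that values are nonnegative and that all rounds share one noise law. Auctions with several bidders are a natural next case.
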